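# Best Exponential Decay Rates for Itô Stochastic Systems with Multiple Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a linear Itô system with several input delays and independent control-dependent noises can be stabilized when every adapted controller is allowed. Rates refer to the squared norm of the state and the recent input. First, if every noisy input is delayed by at least $h>0$, the best almost sure rate exceeds the best mean-square rate by at most $(\gamma+\ln2)/h$, where $\gamma$ is Euler's constant. No smaller constant is valid in all dimensions. A corresponding bound holds for every moment $p$, and it is sharp for $p<2$. Second, suppose that the predictor system is controllable and that the noise has amplitude $\varepsilon$. Then either the system can be brought to rest in finite time, or the best mean-square rate $\alpha$ satisfies $\alpha^{\kappa}e^{\bar h\alpha}\asymp\varepsilon^{-2}$ as $\varepsilon\to0$. The effective delay $\bar h$ is an average of at most $n$ of the delays, where $n$ is the state dimension. Both $\bar h$ and $\kappa$ are given by a min–max formula over cycles.

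## 1 Introduction

For deterministic linear systems, input delays do not limit the decay rate. The predictor transformation [4] removes them, and any rate can be assigned when the transformed system is controllable. The situation changes when the input also generates noise. Each correction then creates a new error, which is seen only after a delay and must be corrected in turn.

Most work on such systems concerns the second moment. Delay-free stabilizability is characterized in [1], [17], and a single input delay is treated in [19]. Xu and Zhang [18] introduced the model with multiple delays considered here. They studied the existence of some positive mean-square rate by means of modified Riccati equations. For delay-free systems, [10] gives computable bounds on the best mean-square rate, and [11] characterizes null controllability and derives feedbacks of arbitrary rate from it. Second-moment asymptotics for uncontrolled equations with delayed diffusion are obtained in [3].

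Sample paths can behave very differently. Undelayed noise can produce any almost sure rate without improving the second moment, and stabilization by noise survives a sufficiently small delay [8]. Mohammed and Scheutzow [12] estimated the almost sure exponent of a scalar equation with delayed diffusion and showed that large noise destabilizes it; see also [15]. Exact moment and pathwise thresholds are known for scalar discrete-time systems [14] and for a scalar sampled feedback [20]. These results do not compare the best rates of a multivariable system over all controllers. Nor do they say which of several delays limits the rate.

This paper answers both questions for the model of [18]. Theorems 1 and 2 show that, when all noisy inputs are delayed by at least $h$, the supremum of the gap between the almost sure and mean-square rates is exactly $(\gamma+\ln2)/h$. Theorem 3 finds, under controllability, the small-noise growth of the best mean-square rate. Under both assumptions, all moments and the sample paths share one two-term expansion (Corollary 1).

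Several tools are borrowed. Conditioning over one delay interval is standard for delayed diffusions [12], [15], and Lemma 2 is a convex comparison in the manner of Hajek [9]. The weights in Lemma 4 are those of Seidman's estimate for fast controls [16]. Min–max cycle means come from mean payoff games [7]. Cycle means describe the asymptotics of Perron roots [5], and such games have been linked to generic nonarchimedean semidefinite programs [2]. Our matrices need not be generic, so the minimization must also run over bases of the state space.

Section 2 states the problem, and Section 3 reduces it to the study of one scalar process. Section 4 contains the main results, and Section 5 concludes. The proofs are in the appendices.

**Notation.** A prime denotes the transpose or adjoint, and $|x|_P^2=x'Px$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent and standard normal. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We put
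$$\ell_p=-\frac2p\ln E|\xi|^p\quad(p>0),\qquad \ell_0=-E\ln\xi^2=\gamma+\ln2=1.2703\ldots$$
For example, $\ell_1=\ln(\pi/2)$, $\ell_2=0$ and $\ell_4=-\frac12\ln3$.

## 2 Problem Formulation

Consider the system
$$dx(t)=\Big(Ax(t)+\sum_{i=0}^rB_iu(t-h_i)\Big)dt+\varepsilon\sum_{i=0}^r\bar B_iu(t-h_i)\,dw_i(t),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $0=h_0<h_1\le\dots\le h_r$ and $\varepsilon>0$. The $w_i$ are independent standard Brownian motions with augmented filtration $\mathcal F_t$. The initial data $x(0)=x_0$ and $u|_{[-h_r,0)}=\mu\in L^2$ are deterministic.

A control is *admissible* if it is progressively measurable and almost surely locally square integrable. It may depend nonlinearly on the whole past. The size of the full state is
$$S(t)=|x(t)|^2+\int_{t-h_r}^t|u(s)|^2ds .$$

**Definition 1.** Let $p>0$. A rate $\alpha\in\mathbb R$ is *attainable in the $p$th moment* if, for all initial data, some admissible control gives
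$$\sup_{t\ge0}E\big[(e^{\alpha t}S(t))^{p/2}\big]<\infty .$$
It is *attainable almost surely* if, for all initial data, some admissible control gives $\sup_{t\ge0}e^{\alpha t}S(t)<\infty$ a.s. The suprema of the attainable rates are denoted by $\alpha_p$ and $\alpha_0$, respectively.

The zero control shows that these numbers exceed $-\infty$. Mean-square exponential stabilizability means $\alpha_2>0$.

*Problem.* Determine how far $\alpha_p$ can be from $\alpha_2$, and how these rates depend on the delays as $\varepsilon\to0$.

For the first question we use the following assumption. It allows undelayed inputs in the drift.

**Assumption 1.** There is $h>0$ such that $\bar B_i=0$ whenever $h_i<h$.

*Remark 1.* Some such assumption is needed. For $dx=u\,dw_0$ we have $\alpha_2=0$. The feedback $u=kx$ gives $x(t)^2=x_0^2e^{2kw_0(t)-k^2t}$, so $\alpha_0=\infty$.

## 3 Reduction to a scalar process

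Following [4], [18], set $B=\sum_{i=0}^re^{-Ah_i}B_i$ and
$$z(t)=x(t)+\sum_{i=1}^r\int_t^{t+h_i}e^{A(t-s)}B_iu(s-h_i)\,ds .$$
This is the process $\hat y(t|t)$ of [18]. It satisfies
$$dz(t)=\big(Az(t)+Bu(t)\big)dt+\varepsilon\sum_{i=0}^r\bar B_iu(t-h_i)\,dw_i(t),\tag{2}$$
and $S(t)\asymp|z(t)|^2+\int_{t-h_r}^t|u(s)|^2ds$.

### 3.1 The mean-square rate

For $\alpha\in\mathbb R$ and $P\ge0$, define
$$\Omega_\alpha(P)=\varepsilon^2\sum_{i=0}^re^{\alpha h_i}\bar B_i'P\bar B_i,\qquad H_\alpha(P)=\begin{pmatrix}A'P+PA+\alpha P&PB\\B'P&\Omega_\alpha(P)\end{pmatrix},$$
$$L_\alpha(P,K)=(A+BK)'P+P(A+BK)+\alpha P+K'\Omega_\alpha(P)K .$$
Put $q_i(s)=\varepsilon^2e^{\alpha s}|\bar B_iu(s-h_i)|_P^2$, $q=\sum_iq_i$, and
$$V(t)=e^{\alpha t}|z(t)|_P^2+\sum_{i=0}^r\int_t^{t+h_i}q_i(s)\,ds.\tag{3}$$
The integrals measure noise that past inputs have committed but that has not yet arrived. Itô's formula gives
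$$dV=\Delta\,dt+dM,\qquad \Delta=e^{\alpha t}\begin{pmatrix}z\\u\end{pmatrix}'H_\alpha(P)\begin{pmatrix}z\\u\end{pmatrix},\tag{4}$$
where $dM=2\varepsilon e^{\alpha t}\sum_iz'P\bar B_iu(t-h_i)\,dw_i$. By the Cauchy–Schwarz inequality,
$$d\langle M\rangle\le4e^{\alpha t}|z|_P^2\,q\,dt,\qquad V(t)\le Ce^{\alpha t}S(t).\tag{5}$$
If $P>0$ and $u=Kz$, then $\Delta=e^{\alpha t}z'L_\alpha(P,K)z$, and we have the reverse bound
$$e^{\alpha t}S(t)\le C\Big(1+V(t)+\int_{(t-h_r)^+}^tV(s)\,ds\Big).\tag{6}$$

The next lemma adapts the usual semidefinite alternative (cf. [1], [11]) to (2).

**Lemma 1.**

(a) If $P>0$ and $L_\alpha(P,K)\le0$, then $u=Kz$ attains $\alpha$ in mean square and almost surely.

(b) If $P\ge0$, $P\ne0$ and $H_\alpha(P)\ge0$, then $\alpha_2\le\alpha$.

(c) If $\alpha<\alpha_2$, there are $P>0$ and $K$ with $L_\alpha(P,K)<0$. If $\alpha_2<\infty$, there is a nonzero $P\ge0$ with $H_{\alpha_2}(P)\ge0$.

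*Proof.* See Appendix A.

*Remark 2.* We do not use the necessary condition of [18, Theorem 3], which assigns the largest delay to every noise and can fail for that reason. Take $n=m=r=1$, $A=a>0$, $B_0=\bar B_0=1$ and $B_1=\bar B_1=0$. This system is mean-square stabilizable when $2a\varepsilon^2<1$. The equations of that theorem give $P\ge e^{2ah_1}\hat P$ and $2a\hat P<\hat P^2/(\varepsilon^2P)$, and so require $2a\varepsilon^2e^{2ah_1}<1$.

### 3.2 Comparison with one Gaussian variable

Under Assumption 1, the noise intensity on $[t,t+h]$ is already fixed at time $t$. This limits the randomness that a controller can put into $V(t+h)$.

**Lemma 2.** Let Assumption 1 hold and let $u$ be admissible. Suppose that either

(i) $\Delta\ge0$ and $\phi(v)=e^{-\lambda v}$ with $\lambda\ge0$, or

(ii) $\Delta\le0$ and $\phi(v)=v^{p/2}$ with $p\ge2$.

Put $\Phi(v)=E\phi(v\xi^2)$. Then, for every $t\ge0$,
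$$E\big[\phi(V(t+h))\mid\mathcal F_t\big]\le\Phi(V(t)).$$

*Proof.* See Appendix B.

## 4 Solution to the *Problem*

### 4.1 The gap between the rates

**Theorem 1.** Under Assumption 1,
$$\alpha_2\le\alpha_p\le\alpha_2+\frac{\ell_p}h\quad(0\le p<2),\qquad \alpha_2-\frac{|\ell_p|}h\le\alpha_p\le\alpha_2\quad(p>2).$$
Moreover, suppose that $\alpha_2<\infty$ and $\mu=0$. Then for all $x_0$ outside a proper subspace, every admissible control satisfies
$$\limsup_{t\to\infty}\frac1t\ln S(t)\ge-\alpha_2-\frac{\gamma+\ln2}h\quad\text{a.s.}\tag{7}$$

*Proof.* See Appendix C.

The bounds on $\alpha_p-\alpha_2$ do not depend on the dimensions, the matrices, the noise amplitude or the number of delays. For instance, $dx=ax\,dt+u(t-h)\,dw_1$ has $\alpha_2=-2a$. If $2ah\ge\gamma+\ln2$, no admissible control attains a positive almost sure rate for it.

**Theorem 2.** Let $h>0$, $0\le p<2$ and $\delta>0$. There is a system (1) with $r=1$, $h_1=h$, $B_0=\bar B_0=0$ and $(A,B)$ controllable such that
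$$\alpha_2\le0\qquad\text{and}\qquad\alpha_p\ge\frac{\ell_p-\delta}h .$$
Hence the constants $\ell_p$ with $0\le p<2$ in Theorem 1 cannot be reduced.

*Proof.* See Appendix D.

### 4.2 The effective delay

In this subsection $(A,B)$ is controllable, and all data except $\varepsilon$ are fixed. Assumption 1 is not needed for Theorem 3.

**Definition 2.** A *scheme* consists of a basis $e_1,\dots,e_n$ of $\mathbb R^n$ and vectors $v_{jk}\in\mathbb R^m$ such that
$$e_j=\sum_{k=0}^{n-1}A^kBv_{jk},\qquad j=1,\dots,n .$$
Its directed multigraph has vertices $1,\dots,n$. There is an arc $j\to l$ with label $(i,k)$ whenever the $e_l$-coordinate of $\bar B_iv_{jk}$ is nonzero. The *type* of a simple cycle, loops included, is the pair formed by the averages of $h_i$ and of $2k+1$ over its arcs.

An arc $j\to l$ records that correcting an error along $e_j$ creates an error along $e_l$ after the delay $h_i$. If every scheme has a cycle, define
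$$(\bar h,\kappa)=\min_{\text{schemes}}\ \max_{\text{simple cycles}}\ \text{type},\tag{8}$$
with pairs ordered lexicographically. Only finitely many types are possible, so the minimum is attained. Thus $\bar h$ is an average of at most $n$ delays, repetitions allowed, and $\kappa\in[1,2n-1]$ is rational.

**Theorem 3.** Let $(A,B)$ be controllable.

(i) Suppose that some scheme has no cycle. Then for every $\varepsilon$ the system can be brought to $S=0$ in a fixed finite time, and $\alpha_p=\infty$ for all $p\ge0$.

(ii) Otherwise $\alpha_2<\infty$ for every $\varepsilon>0$. As $\varepsilon\to0$, we have $\alpha_2\to\infty$ and
$$\alpha_2^{\kappa}\,e^{\bar h\alpha_2}\asymp\varepsilon^{-2}.\tag{9}$$

*Proof.* See Appendix E.

If $\bar h=0$, then (9) is the power law $\alpha_2\asymp\varepsilon^{-2/\kappa}$. For delay-free systems, the link between arbitrary rates and null controllability is contained in [11].

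**Corollary 1.** Let Assumption 1 hold, let $(A,B)$ be controllable, and suppose that every scheme has a cycle. Then for each $p\ge0$, as $\varepsilon\to0$,
$$\alpha_p=\frac1{\bar h}\Big(\ln\varepsilon^{-2}-\kappa\ln\ln\varepsilon^{-2}\Big)+O(1).$$

*Proof.* Every arc has $h_i\ge h$, so $\bar h>0$. Taking logarithms in (9) gives the case $p=2$. The bounds of Theorem 1 do not depend on $\varepsilon$, and the other cases follow. ∎

*Example 1.* Consider the network model of [18, Remark 1]. Here $u=(u_0,\dots,u_r)$, $B_iu=C_iu_i$ and $\bar B_iu=\sigma_iC_iu_i$, and we take all $\sigma_i\ne0$. Let $h^\circ$ be the least delay such that the channels with $h_i\le h^\circ$ form a controllable pair with $A$. Then $\bar h=h^\circ$.

Indeed, $e^{-Ah_i}$ maps every $A$-invariant subspace onto itself. So some scheme uses only those channels, and all its arcs have delay at most $h^\circ$. Conversely, let $X\ne\mathbb R^n$ be the controllable subspace of the channels with $h_i<h^\circ$. In any scheme, $e_j\notin X$ forces $\bar B_iv_{jk}\notin X$ for some $i,k$. Then $h_i\ge h^\circ$, and an arc with this label leads to some $e_l\notin X$. Following such arcs produces a cycle whose delays are all at least $h^\circ$.

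*Example 2.* The effective delay need not be one of the $h_i$. Let
$$dx_1=u_1dt+\varepsilon u_2(t-h_2)\,dw_2,\qquad dx_2=u_2dt+\varepsilon u_1(t-h_1)\,dw_1 .$$
Let $\alpha>0$ solve $\varepsilon^2\alpha e^{\alpha(h_1+h_2)/2}=1$, and put $P=\operatorname{diag}(e^{\alpha h_1/2},e^{\alpha h_2/2})$. Then $\Omega_\alpha(P)=P/\alpha$, so $H_\alpha(P)\ge0$ and $L_\alpha(P,-\alpha I)=0$. Lemma 1 gives $\alpha_2=\alpha$. Hence $\bar h=(h_1+h_2)/2$ and $\kappa=1$.

## 5 Conclusions

When all noisy inputs are delayed by at least $h$, the best almost sure rate is within $(\gamma+\ln2)/h$ of the best mean-square rate, which linear predictor feedback approaches. The constant is optimal over all dimensions. For controllable systems with small noise, the delays limit the mean-square rate through the cycle mean (8). We have not determined the best constant in a fixed dimension, or whether the bound for $p>2$ is sharp.

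## Appendix A. Proof of Lemma 1

(a) The closed loop (2) is solved by the method of steps. By (4), $V$ is a nonnegative continuous local supermartingale. Hence $EV(t)\le V(0)$ and $\sup_tV(t)<\infty$ a.s. Now apply (6).

(b) Take $\mu=0$ and $|x_0|_P>0$, and suppose that some control attains $\beta>\alpha$ in mean square. Then $E\int_0^T|u|^2dt$ and $E\sup_{t\le T}|z|^2$ are finite for each $T$, so $M$ is a martingale. By (4), $EV(t)\ge V(0)>0$. By (5), $EV(t)\le Ce^{(\alpha-\beta)t}$, a contradiction.

(c) Fix $\alpha$, and suppose that no $P$ satisfies the hypothesis of (b). The compact convex set $\{H_\alpha(P):P\ge0,\ \operatorname{tr}P=1\}$ then misses the positive semidefinite cone. Strict separation gives $\Sigma\ge0$ with $\operatorname{tr}\Sigma H_\alpha(P)<0$ on this set. After adding a small multiple of $I$, we may write
$$\Sigma=\begin{pmatrix}X&XK'\\KX&U\end{pmatrix}>0 .$$
Put $\mathcal L=L_\alpha(\cdot,K)$. Since $U\ge KXK'$, compactness gives
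$$\operatorname{tr}X\mathcal L(P)\le\operatorname{tr}\Sigma H_\alpha(P)\le-c\operatorname{tr}XP\qquad(P\ge0).$$
The map $\mathcal L$ is the sum of a Lyapunov operator and a positive map. By the Lie product formula, $e^{t\mathcal L}$ preserves positive semidefiniteness. The last display then shows that $e^{t\mathcal L}I$ decays exponentially. So $P=\int_0^\infty e^{t\mathcal L}I\,dt$ is positive definite, and $L_\alpha(P,K)=-I$.

Thus, for each $\alpha$, either the hypothesis of (b) holds or that of (a) holds strictly. If $\alpha<\alpha_2$, the first is excluded by (b). If $\alpha>\alpha_2$, the second is excluded by (a). Letting $\alpha\downarrow\alpha_2$ with $\operatorname{tr}P=1$ and passing to a subsequence completes the proof. ∎

## Appendix B. Proof of Lemma 2

For $y\ge0$ and $\rho>0$, let $f(y,\rho)=E\phi\big((\sqrt y+\sqrt\rho\,\xi)^2\big)$. The Poisson representation of the noncentral chi-square law gives
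$$f(y,\rho)=e^{-y/(2\rho)}\sum_{k\ge0}\frac{(y/2\rho)^k}{k!}\,a_k,\qquad a_k=E\phi(\rho\chi^2_{2k+1}).$$
In case (i), $a_k=(1+2\lambda\rho)^{-k-1/2}$. In case (ii), $a_k=(2\rho)^{p/2}\Gamma(k+\frac{p+1}2)/\Gamma(k+\frac12)$. Thus $f$ is smooth, including at $y=0$.

The variable $\chi^2_{2k+1}$ is $\chi_1^2$ plus $k$ independent copies of $\chi_2^2$. Since $\phi$ is convex and monotone, the sequence $a_k$ is convex and is monotone in the same direction. The derivatives $f_y$ and $f_{yy}$ are positive multiples of Poisson averages of its first and second differences. In both cases, therefore,
$$f_y\Delta\le0,\qquad f_{yy}\ge0,\qquad f_\rho=f_y+2yf_{yy}.\tag{10}$$
The last identity is the heat equation for $(a,\rho)\mapsto f(a^2,\rho)$. Jensen's inequality also gives
$$f(y,\rho)\le Ef(y\xi_1^2,\rho)=E\phi\big((\sqrt y\,\xi_1+\sqrt\rho\,\xi)^2\big)=\Phi(y+\rho).\tag{11}$$

Fix $t$. For $s\in[t,t+h]$, put
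$$\rho(s)=\int_s^{t+h}q(\tau)\,d\tau,\qquad Y(s)=V(s)-\rho(s).$$
By Assumption 1, $\rho(s)$ is $\mathcal F_t$-measurable. Also $s+h_i\ge t+h$ whenever $\bar B_i\neq0$, so $Y(s)\ge e^{\alpha s}|z(s)|_P^2$. From (4) and (5),
$$dY=(\Delta+q)\,ds+dM,\qquad d\langle M\rangle\le4Yq\,ds .$$
Let $\eta>0$. By Itô's formula and (10), the drift of $f(Y(s),\rho(s)+\eta)$ is at most
$$f_y\Delta+(f_y+2Yf_{yy}-f_\rho)\,q\le0 .$$
This process is nonnegative. Localization, the conditional Fatou lemma and (11) give
$$E\big[f(V(t+h),\eta)\mid\mathcal F_t\big]\le f(Y(t),\rho(t)+\eta)\le\Phi(V(t)+\eta).$$
Let $\eta\downarrow0$ and apply Fatou's lemma again. ∎

## Appendix C. Proof of Theorem 1

Jensen's inequality shows that $\alpha_p$ is nonincreasing for $p>0$. Lemma 1(a),(c) gives $\alpha_0\ge\alpha_2$. It remains to prove the bounds that involve $\ell_p$.

*The case $0\le p<2$.* We may assume $\alpha_2<\infty$. Take $\alpha=\alpha_2$ and a nonzero $P\ge0$ with $H_\alpha(P)\ge0$. Let $\mu=0$ and $x_0\notin\ker P$, and let $u$ be any admissible control. Write $V_k=V(kh)$, so that $V_0>0$.

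Lemma 2(i) gives $Ee^{-\lambda V_{k+1}}\le Ee^{-\lambda\xi^2V_k}$, with $\xi$ independent of $V_k$. By induction,
$$Ee^{-\lambda V_k}\le E\exp(-\lambda V_0\xi_1^2\cdots\xi_k^2)\qquad(\lambda\ge0).\tag{12}$$
For $0<\theta<1$, the functions $v^\theta$ and $v^{-\theta}$ are positive multiples of
$$\int_0^\infty(1-e^{-\lambda v})\lambda^{-1-\theta}d\lambda\qquad\text{and}\qquad\int_0^\infty e^{-\lambda v}\lambda^{\theta-1}d\lambda,$$
respectively. Hence (12) yields, for $0<p<2$ and $0<\theta<1/2$,
$$EV_k^{p/2}\ge V_0^{p/2}e^{-kp\ell_p/2},\qquad EV_k^{-\theta}\le V_0^{-\theta}\big(E|\xi|^{-2\theta}\big)^k.\tag{13}$$
If $u$ attains $\beta$ in the $p$th moment, then (5) gives $EV_k^{p/2}\le Ce^{(\alpha_2-\beta)khp/2}$. Comparison with (13) shows that $\beta\le\alpha_2+\ell_p/h$.

Now let $\ell>\ell_0$. The derivative of $\ln E|\xi|^{-2\theta}$ at $\theta=0$ is $\ell_0$, so $e^{-\theta\ell}E|\xi|^{-2\theta}<1$ for small $\theta>0$. By Markov's inequality and (13), the probabilities of the events $\{V_k\le e^{-k\ell}\}$ are summable. The Borel–Cantelli lemma, followed by $\ell\downarrow\ell_0$, gives $\liminf_kk^{-1}\ln V_k\ge-\ell_0$ a.s. Together with (5), this proves (7) and the upper bound on $\alpha_0$.

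*The case $p>2$.* Let $\alpha<\alpha_2$, take $P,K$ from Lemma 1(c), and use $u=Kz$. Lemma 2(ii) gives
$$EV(t+h)^{p/2}\le E|\xi|^p\,EV(t)^{p/2}.$$
Assumption 1 remains true when $h$ is decreased, so the same lemma bounds $EV(t)^{p/2}$ on $[0,h]$. Hence $\|V(t)\|_{L^{p/2}}\le Ce^{|\ell_p|t/h}$. By (6) and Minkowski's inequality, the rate $\alpha-|\ell_p|/h$ is attained. Let $\alpha\uparrow\alpha_2$. ∎

## Appendix D. Proof of Theorem 2

We build a ring of subsystems in which the noise caused by each correction accumulates along a single vector. Each correction then multiplies the state by one scalar Gaussian variable.

**Lemma 3.** Let $U$ be a Euclidean space, let $g:[0,1]\to U$ be continuous, and let $\eta>0$. There are a Euclidean space $X$, a controllable pair $F:X\to X$, $G:U\to X$ with $F+F'=GG'$, and a vector $\zeta\in X$ with the following properties.

(i) The input $g$ steers $\dot y=Fy+Gg$ from $\zeta$ to $0$ in unit time.

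(ii) The function $g^+(s)=e^{F(s-1)}\zeta$ satisfies, for $s,t\in[0,1]$,
$$\Big|\langle g^+(s),g^+(t)\rangle-\int_0^{1-|t-s|}\langle g(a),g(a+|t-s|)\rangle\,da\Big|\le\eta .$$

*Proof.* Let $X\subset L^2(0,\infty;U)$ consist of the products of $e^{-\tau}$ with $U$-valued polynomials of degree less than $d$. Let $\Pi$ be the orthogonal projection onto $X$. Define $F$ and $G$ through their adjoints:
$$F'f=-\frac{df}{d\tau},\qquad G'f=-f(0).$$
Integration by parts gives $F+F'=GG'$. Since $G'e^{-F'\tau}f=-f(\tau)$, the pair is controllable.

Extend $g$ by zero. For $s\in[0,2]$, put $\varphi_s(\tau)=g(\tau+s-1)$, $\tau\geq0$, and $y(s)=\Pi\varphi_s$. For $f\in X$,
$$\langle y(s),f\rangle=\int_s^\infty\langle g(a-1),f(a-s)\rangle\,da .$$
Differentiation gives $\dot y(s)=Fy(s)+Gg(s-1)$ almost everywhere, and $y(2)=0$. Thus $\zeta=y(1)$ satisfies (i), and $y=g^+$ on $[0,1]$.

The integral in (ii) equals $\langle\varphi_s,\varphi_t\rangle$. The Laguerre functions are complete, so $\Pi\to I$ strongly as $d\to\infty$. The convergence is uniform on the compact set $\{\varphi_s:0\le s\le1\}$, and (ii) holds for large $d$. ∎

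*The system.* Fix $N\ge1$ and $\eta=1/(eN(N+2))$. Start from
$$X_0=\mathbb R,\qquad F_0=\tfrac12,\qquad\zeta_0=e^{1/2},\qquad g_0(s)=e^{s/2}.$$
For $j=1,\dots,N$, apply Lemma 3 to $(X_{j-1},g_{j-1})$. This gives $X_j,F_j,G_j,\zeta_j$ and $g_j=g_{j-1}^+$. For all $j$, including $j=0$, we have $g_j(s)=e^{F_j(s-1)}\zeta_j$. By induction,
$$\langle g_j(s),g_j(t)\rangle\ge(1-|t-s|)^j-j\eta .$$
The vector $v=\int_0^1e^{-s/2}g_N(s)\,ds$ therefore satisfies
$$|v|^2\ge\frac2{e(N+2)}-N\eta=\frac1{e(N+2)} .$$
Close the ring with $G_0:X_N\to X_0$, $G_0u=-\langle v,u\rangle/|v|$. Then $F_0+F_0'=G_0G_0'$. With $\Lambda=e^{1/2}/|v|$, the input $\Lambda g_N$ steers block $0$ from $\zeta_0$ to $0$ in unit time. Moreover $\Lambda^2\le e^2(N+2)$.

Take $\bigoplus_jX_j$ as both the state space and the input space. Reading indices modulo $N+1$, set
$$A=\bigoplus_jF_j,\qquad(Bu)_j=G_ju_{j-1},\qquad B_1=e^{Ah}B,\qquad\bar B_1=I,\qquad\varepsilon=1 .$$
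The pair $(A,B)$ is controllable, and (2) becomes
$$dz_j=\big(F_jz_j+G_ju_{j-1}(t)\big)dt+u_j(t-h)\,dw_1(t).$$
Since $A+A'=BB'$, we have $H_0(I)=\begin{pmatrix}BB'&B\\B'&I\end{pmatrix}\ge0$. Lemma 1(b) gives $\alpha_2\le0$.

*The controller.* Apply zero input on $[0,h]$, and then work in rounds of length $h+1$. A round for block $j$ uses only $u_{j-1}$, and only during its first time unit. This input is fixed at the start of the round, depends linearly on $z_j$, and steers $z_j$ to zero. Its noise enters only block $j-1$, during the last time unit of the round.

After rounds for the blocks $N,N-1,\dots,1$, we have $z=\beta_0\zeta_0$ for a random scalar $\beta_0$ with finite moments of all orders. Continue cyclically. In a round that starts at time $t_0$ from $z=\beta\zeta_j$ with $j\ne0$, use $u_{j-1}(t_0+s)=\beta g_{j-1}(s)$. The state at the end of the round is
$$\beta\int_0^1e^{F_{j-1}(1-s)}g_{j-1}(s)\,dw_1(t_0+h+s)=\beta\,\xi\,\zeta_{j-1},$$
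where $\xi$ is a unit Brownian increment independent of $\mathcal F_{t_0}$. For $j=0$, use $u_N(t_0+s)=\beta\Lambda g_N(s)$, which gives $\beta\Lambda\xi\zeta_N$.

After $k$ such rounds the amplitude is
$$\beta_k=\beta_0\,\Lambda^{\lceil k/(N+1)\rceil}\xi_1\cdots\xi_k .$$
During the next round, $S(t)\le C\beta_k^2(1+W_k^2)$. Here $W_k$ is independent of $\beta_k$ and is distributed as $\max_{s\le1}|w_1(s)|$. We now use independence when $p>0$. When $p=0$, we use the strong law of large numbers and the fact that $k^{-1}\ln(1+W_k^2)\to0$ a.s. In both cases,
$$h\alpha_p\ge\frac h{h+1}\Big(\ell_p-\frac{2+\ln(N+2)}{N+1}\Big).$$
The right side exceeds $\ell_p-\delta$ when $N$ and $h$ are large.

Finally, replacing $(A,B_1,\bar B_1,h)$ by $(cA,cB_1,\sqrt c\,\bar B_1,h/c)$ rescales time and multiplies every rate by $c$. This gives the result for any prescribed delay. ∎

## Appendix E. Proof of Theorem 3

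### E.1 Part (i)

Number the basis of an acyclic scheme so that every arc $j\to l$ has $l<j$. Put
$$U_j=\operatorname{span}\{v_{lk}:l\le j,\ 0\le k<n\},\qquad X_j=\sum_{k<n}A^kBU_j,\qquad X_0=\{0\}.$$
The space $X_j$ is $A$-invariant and contains $e_1,\dots,e_j$. Hence $\bar B_iU_j\subset X_{j-1}$ for all $i$.

Apply zero input on $[0,h_r]$, and then use rounds of length $1+h_r$ for $j=n,\dots,1$. Round $j$ starts with $z\in X_j$. During its first time unit, apply a $U_j$-valued input, linear in that starting value, which steers $\dot z=Az+Bu$ to zero. Then apply zero input.

All noise from this round arrives within the round and lies in $X_{j-1}$. So the round ends with $z\in X_{j-1}$. After the last round $S=0$, and all moments are finite by linearity.

### E.2 A Gramian estimate

For $R>0$ and $\alpha>2\|A\|$, put
$$W=\int_0^\infty e^{-\alpha t}e^{-At}BR^{-1}B'e^{-A't}\,dt>0 .$$
It satisfies
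$$AW+WA'+\alpha W=BR^{-1}B'.\tag{14}$$

**Lemma 4.** There is $\alpha_*>\max(1,2\|A\|)$ such that, uniformly in $\alpha\ge\alpha_*$, $R>0$ and $x\in\mathbb R^n$,
$$x'W^{-1}x\asymp\min\Big\{\sum_{k<n}\alpha^{2k+1}|v_k|_R^2:\ \sum_{k<n}A^kBv_k=x\Big\}.$$

*Proof.* Reducing the exponential series modulo the characteristic polynomial gives
$$e^{-At}=\sum_{k<n}\psi_k(t)A^k,\qquad\psi_k(t)=\frac{(-t)^k}{k!}+O(t^ne^{Ct})\quad(t\ge0).$$
Hence $\alpha^k\psi_k(\tau/\alpha)\to(-\tau)^k/k!$ in $L^2(e^{-\tau}d\tau)$ as $\alpha\to\infty$. The Gram matrix $\Gamma$ of these $n$ functions therefore has a positive definite limit.

For $f\in\mathbb R^n$, put $a_k=\alpha^{-k-1/2}R^{-1/2}B'(A')^kf$. Then, for large $\alpha$,
$$f'Wf=\sum_{k,l}\Gamma_{kl}\langle a_k,a_l\rangle\asymp\sum_k|a_k|^2=f'\hat Wf,$$
where $\hat W=\sum_{k<n}\alpha^{-2k-1}A^kBR^{-1}B'(A')^k$. By least squares, the minimum in the statement is $x'\hat W^{-1}x$. ∎

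Assume from now on that every scheme has a cycle. Put
$$\omega_{ik}=\varepsilon^2\alpha^{2k+1}e^{\alpha h_i},\qquad Q(\alpha,\varepsilon)=\varepsilon^2\alpha^\kappa e^{\bar h\alpha},$$
and give an arc labelled $(i,k)$ the weight $\omega_{ik}$. A cycle of type $(a,b)$ has geometric mean weight $\varepsilon^2\alpha^be^{a\alpha}$. Enlarge $\alpha_*$ so that, for $\alpha\ge\alpha_*$, these means are ordered as the finitely many types are. The constants below do not depend on $\alpha$ or $\varepsilon$.

### E.3 The lower bound

We claim that there is $c_0>0$ such that
$$\alpha\ge\alpha_*,\quad Q(\alpha,\varepsilon)\le c_0\quad\Longrightarrow\quad\alpha\le\alpha_2.\tag{15}$$

Fix a scheme attaining (8). Around each of its cycles, the product of the numbers $\omega_{ik}/Q$ is at most one. So there is a largest such product $d_j\ge1$ over all walks starting at $j$, the empty walk included. For every arc $j\to l$ labelled $(i,k)$,
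$$\omega_{ik}d_l\le Qd_j .$$
Define $D>0$ by $|\sum_jx_je_j|_D^2=\sum_jd_jx_j^2$. Then
$$\sum_k\alpha^{2k+1}v_{jk}'\Omega_\alpha(D)v_{jk}=\sum_{i,k}\omega_{ik}|\bar B_iv_{jk}|_D^2\le CQd_j .$$
For sufficiently small $\eta>0$, the same bound holds with $R=\Omega_\alpha(D)+\eta I$ in place of $\Omega_\alpha(D)$ and $C+1$ in place of $C$.

Let $P=W^{-1}$ for this $R$. Lemma 4 gives $|e_j|_P^2\le CQd_j$, and hence $P\le nCQD$. If $Q\le c_0:=1/(nC)$, then $P\le D$, so $\Omega_\alpha(P)\le R$. With $K=-R^{-1}B'P$, equation (14) gives
$$L_\alpha(P,K)=K'\big(\Omega_\alpha(P)-R\big)K\le0 .$$
Lemma 1(a) proves (15).

### E.4 The upper bound

We claim that there is $C_0$ such that
$$\alpha_*\le\alpha<\alpha_2\quad\Longrightarrow\quad Q(\alpha,\varepsilon)\le C_0.\tag{16}$$

For such $\alpha$, take $P,K$ from Lemma 1(c). Choose $\eta>0$ with $L_\alpha(P,K)+\eta K'K<0$, and put $R=\Omega_\alpha(P)+\eta I$. Completing the square in $K$ gives
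$$AP^{-1}+P^{-1}A'+\alpha P^{-1}<BR^{-1}B'.$$
Since $-A-\frac\alpha2I$ is Hurwitz, comparison with (14) gives $P^{-1}\le W$. By Lemma 4, every $x$ has a representation
$$x=\sum_kA^kBv_k\qquad\text{with}\qquad\sum_{i,k}\omega_{ik}|\bar B_iv_k|_P^2\le C|x|_P^2.\tag{17}$$

Suppose that (16) fails. Then there is a sequence of triples $(\alpha,\varepsilon,P)$ satisfying (17), with $\alpha\ge\alpha_*$ and $Q\to\infty$. We extract one fixed scheme from it. All limits below are taken along a fixed free ultrafilter, so every nonnegative sequence has a limit in $[0,\infty]$. The sequence index is suppressed.

*The basis.* Write $\|f\|^2=f'P^{-1}f$. For each fixed $f\ne0$, the set
$$E_f=\{g\in\mathbb R^n:\ \lim\|g\|/\|f\|<\infty\}$$
is a subspace containing $f$. Any two of these subspaces are nested, so they form a finite chain. Choose a basis $f_1,\dots,f_n$ such that each $E_f$ is spanned by a subset of it, and let $e_1,\dots,e_n$ be the dual basis. If $f'e_j\ne0$, then $f_j\in E_f$. Thus
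$$f'e_j\ne0\quad\Longrightarrow\quad\lim\|f\|/\|f_j\|>0.\tag{18}$$

*The inputs.* Put $b_j=\|f_j\|^2$ and
$$T_j=\{(l,i,k):\ \lim\omega_{ik}b_j/b_l=\infty\}.$$
We show that, for each $j$, the linear system
$$\sum_kA^kBv_k=e_j,\qquad f_l'\bar B_iv_k=0\quad\text{for }(l,i,k)\in T_j\tag{19}$$
is solvable. Otherwise there are a fixed vector $f$ with $f'e_j\ne0$ and fixed numbers $a_{lik}$ such that
$$f'\sum_kA^kBv_k=\sum_{T_j}a_{lik}\,f_l'\bar B_iv_k\qquad\text{for all }v_0,\dots,v_{n-1}.$$
Insert the representation (17), and use $|f_l'y|\le\sqrt{b_l}\,|y|_P$. This gives
$$|f'x|\le C\sum_{T_j}\sqrt{b_l/\omega_{ik}}\;|x|_P\qquad\text{for all }x .$$
Therefore
$$\frac{\|f\|}{\|f_j\|}\le C\sum_{T_j}\sqrt{\frac{b_l}{\omega_{ik}b_j}}\longrightarrow0,$$
which contradicts (18).

*The contradiction.* Solutions of (19) for $j=1,\dots,n$ form a scheme. Each of its arcs $j\to l$, with label $(i,k)$, satisfies $\lim\omega_{ik}b_j/b_l<\infty$. Around a cycle the factors $b_j/b_l$ cancel, so the product of the weights has a finite limit. By (8), however, this scheme has a cycle of type at least $(\bar h,\kappa)$. Its geometric mean weight is at least $Q$, which tends to infinity. This proves (16).

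### E.5 Part (ii)

For $\alpha\ge\alpha_*$, the function $Q(\cdot,\varepsilon)$ is continuous and increases to infinity. Hence (16) gives $\alpha_2<\infty$ for every $\varepsilon$.

For small $\varepsilon$, the equation $Q(\alpha,\varepsilon)=c_0$ has a root greater than $\alpha_*$, and this root tends to infinity as $\varepsilon\to0$. By (15), it is at most $\alpha_2$. Letting $\alpha\uparrow\alpha_2$ in (16), we obtain $c_0\le Q(\alpha_2,\varepsilon)\le C_0$, which is (9). ∎
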